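# A Short Proof of the Regret Bound for Pausing Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns in real time must decide how long to update its policy and how long to hold it. Lee, Jin, Lavaei and Sojoudi (2024) bound the dynamic regret of such an agent and derive an equation for the split that minimizes the bound. Their proof relies on the convergence theory of inexact natural policy gradient. We show that this theory is unnecessary. The forecast is frozen during an update phase, so the iterates have a closed form, and their convergence follows from the Gibbs variational principle and one use of Jensen's inequality. We recover the regret bound, with a smaller forecasting coefficient, and the equation for the split. The printed statements need corrections. Most importantly, the forecasting error must be the one that the original proof uses. We give counterexamples to the uncorrected statements, and we also prove a valid bound for the forecasting error as originally defined.

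## 1. Introduction

In real-time reinforcement learning (RL), the environment keeps changing while the agent computes. Lee et al. (2024), hereafter LJLS, study an agent that divides time into blocks. In each block it forecasts a $Q$ function, takes $G$ natural policy gradient (NPG) steps toward the forecast, and holds the resulting policy for $N$ episodes. Their main result has two parts: a dynamic regret bound (their Theorem 5.3) and an equation for the pair $(G,N)$ that minimizes a surrogate of this bound (their Theorem 5.8).

Nearly all the work lies in the regret bound. The original proof invokes Theorem 2 of Cen et al. (2022), which rests on an approximate policy improvement lemma and the spectral analysis of a linear system of errors. It then adds a backward induction for optimal values, an occupancy measure argument for fixed policies, and a separate decomposition for each phase.

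In this paper, two short lemmas replace all of these. The first bounds the suboptimality of an iterate directly, without a recursion for the error. The second transfers this bound from one time to another by a coupling. Beyond textbook facts on optimal policies, nothing is quoted.

Some care is needed about what is to be proved. Consider a two-armed bandit with rewards $(1,0)$ at all times $t<T$ and $(0,1)$ at time $T$. The agent starts from the uniform policy and updates throughout, using an exact forecast of $Q^*_T$. It always gives the second arm probability at least $1/2$, so its regret is at least $T/2$. Yet the forecasting error and the cumulative variation budget of LJLS both vanish, and their bound is $O(1)+2T\tau\log 2/(1-\gamma)$, where $\tau$ is the entropy parameter. For small $\tau$, the printed theorem is therefore false. The theorem of Cen et al. requires the forecast to approximate the regularized $Q$ functions *of the iterates*, in the environment where it is applied. We use this notion of error.

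Sections 3 and 4 describe the setting and the algorithm. Subsection 5.1 gives the regret bound (Theorem 5.3) and recovers the constants of LJLS under three conditions, none of which can simply be dropped (Corollary 5.4). Subsection 5.2 gives the equation for the split (Theorem 5.5) and treats the printed forecasting error (Proposition 5.6). Proofs are in Appendix A. Appendix B contains comparisons and counterexamples, on which these proofs do not depend.

### Notations

The norm $\|\cdot\|$ is the maximum norm, and $\mathcal H$ is Shannon entropy. For a policy $\pi$ and a function $z(s,a)$, we write $\langle\pi,z\rangle$ and $\mathcal H(\pi)$ for the functions $s\mapsto\sum_a\pi(a|s)z(s,a)$ and $s\mapsto\mathcal H(\pi(\cdot|s))$. Inequalities between functions are pointwise. We set $0^0=1$ and $\gamma^\infty=0$.

## 2. Related works

### Non-stationary RL

The model, the shape of the regret bound, and the idea of minimizing a convex surrogate are due to LJLS, who build on Lee et al. (2023). Musavi and Ornik (2026) and Musavi et al. (2026) bound the regret of model-based agents that skip updates, for a different algorithm and notion of regret. We know of no other proof of the LJLS bound.

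### Regularized policy optimization

Cen et al. (2022) prove linear convergence of entropy-regularized NPG, and Zhan et al. (2023) extend it to other regularizers. Liu et al. (2024) give elementary analyses under exact policy evaluation. These works allow the critic to change at every step. The LJLS algorithm does not need that generality, and we do not reprove their results.

Our ingredients have precedents. Writing an iterate as a softmax of averaged critics is standard (Vieillard et al., 2020), and our function $z$ is the logarithm of the auxiliary sequence of Cen et al., scaled by $\tau$. Bounding a policy's loss by an error plus $\gamma$ times that loss follows Singh and Yee (1994). Lemma 5.2 is a form of the simulation lemma (Kearns and Singh, 2002; Lobel and Parr, 2024). The step we have not seen elsewhere is the weighted average of two estimates in Lemma 5.1, which produces the rate $1-\eta\tau$ without losing a factor $1/(1-\gamma)$.

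## 3. Problem Statement

**Time-elapsing MDP.** At each time $t\in\{0,\dots,T\}$, the agent faces a Markov decision process $\mathcal M_t=\langle\mathcal S,\mathcal A,P_t,R_t,\gamma,H\rangle$. The sets $\mathcal S$ and $\mathcal A$ are finite, $\gamma\in(0,1)$, and $H\in\mathbb N\cup\{\infty\}$. Let $r_{\max}$ be the largest absolute reward, and let $w\le 2r_{\max}$ be the largest reward minus the smallest. We write $V^\pi_t$ for the $H$-step discounted value of $\pi$ in $\mathcal M_t$, and $V^*_t,Q^*_t$ for the optimal values over all policies, including step-dependent ones.

**Variation budgets.** For $u\le t$, let
$$B_r(u,t)=\sum_{k=u}^{t-1}\|R_{k+1}-R_k\|,\qquad B_p(u,t)=\sum_{k=u}^{t-1}\max_{s,a}\|P_{k+1}(\cdot|s,a)-P_k(\cdot|s,a)\|_1 ,$$
and extend both symmetrically to $u>t$. For an integer interval $I=[u,u')$ and $\diamond\in\{r,p\}$, let $\bar B_\diamond(I)=\sum_{t\in I}B_\diamond(u,t)$.

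**Update and hold intervals.** Fix $0=t_1<\dots<t_{M+1}=T$. Block $m$ has length $\Delta_m=G_m+N_m$. It consists of the update interval $\mathcal G_m=[t_m,t_m+G_m)$ and the hold interval $\mathcal N_m=[t_m+G_m,t_{m+1})$.

**Dynamic regret.** If the agent plays $\pi_t$ at time $t$, then
$$\mathfrak R(T)=\sum_{m=1}^M\mathfrak R_m,\qquad \mathfrak R_m=\sum_{t\in\mathcal G_m\cup\mathcal N_m}\big(V^*_t-V^{\pi_t}_t\big).$$
Our bounds hold for arbitrary initial states.

**Soft values.** For $\tau>0$, the infinite-horizon regularized values of a stationary policy $\pi$ at time $u$ are defined by
$$q^\pi_u=R_u+\gamma P_uv^\pi_u,\qquad v^\pi_u=\langle\pi,q^\pi_u\rangle+\tau\mathcal H(\pi).\tag{1}$$
It is standard (Geist et al., 2019) that some policy $\pi_u^*$, with values $v_u^*$ and $q_u^*$, satisfies
$$v^*_u\ge v^\pi_u\ \text{ for all }\pi,\qquad \tau\log\pi^*_u=q^*_u-v^*_u.\tag{2}$$
We also use the Gibbs principle: if $\pi\propto e^{z/\tau}$, then every policy $p$ satisfies
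$$\langle p,z\rangle+\tau\mathcal H(p)\le\langle\pi,z\rangle+\tau\mathcal H(\pi).\tag{3}$$
Indeed, the right side minus the left side is $\tau\,\mathrm{KL}(p\,\|\,\pi)$.

## 4. Method

Take a learning rate in the usual range $0<\eta\le(1-\gamma)/\tau$, and put
$$\beta=1-\frac{\eta\tau}{1-\gamma},\qquad \rho=1-\eta\tau=\gamma+(1-\gamma)\beta .$$
The first policy has full support. At the start of block $m$, the LJLS algorithm has a policy $\pi^0=\pi_{t_m}$ and computes one forecast $\widetilde Q$. It then iterates
$$\pi^{g+1}\propto(\pi^g)^\beta\exp\big((1-\beta)\widetilde Q/\tau\big).$$
It plays $\pi^g$ at time $t_m+g\in\mathcal G_m$, plays $\pi^{G_m}$ throughout $\mathcal N_m$, and passes $\pi^{G_m}$ to the next block. Since $\widetilde Q$ does not depend on $g$,
$$\pi^g\propto\exp\Big(\big[\beta^g\,\tau\log\pi^0+(1-\beta^g)\widetilde Q\big]/\tau\Big).\tag{4}$$

At a reference time $u$, we measure the initial policy by
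$$b_u=\|q^*_u-q^{\pi^0}_u\|,\qquad d_u=2\tau\|\log\pi^*_u-\log\pi^0\|.$$
The reference times of block $m$ are the starting points of its two phases, $\mathcal U_m=\{t_m,\,t_m+G_m\}$. The **forecasting error** is
$$\varepsilon_m=\max_{u\in\mathcal U_m}\ \max_{0\le g\le G_m}\|\widetilde Q-q^{\pi^g}_u\|.\tag{5}$$
It takes the place of the printed error $\delta^f_m=\|\widetilde Q-Q^*_{t_{m+1}}\|$. We make no assumption on how the forecast is produced.

## 5. Theoretical Analysis

### 5.1 Regret analysis

Our constants $c_i$ and the constants $C_i$ of LJLS are as follows, where $S_H=\sum_{h<H}h\gamma^h$.

$$
\begin{array}{c|c|c}
i & c_i & C_i\\ \hline
1 & \max_{u\in\mathcal U_m}(b_u+d_u) & (\gamma+2)\max_{u\in\mathcal U_m}(b_u+\beta d_u)\\[4pt]
2 & \dfrac{2}{1-\gamma} & \dfrac{2(\gamma+2)}{1-\gamma}\Big(1+\dfrac{\gamma}{\eta\tau}\Big)\\[8pt]
3 & \dfrac{\tau\log|\mathcal A|+w\gamma^H}{1-\gamma} & \dfrac{2\tau\log|\mathcal A|}{1-\gamma}\\[8pt]
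4 & \dfrac{2(1-\gamma^H)}{1-\gamma} & \dfrac{2(1-\gamma^H)}{1-\gamma}\\[8pt]
5 & wS_H & S_H+\dfrac{r_{\max}(1-\gamma^H)}{(1-\gamma)^2}
\end{array}
$$

Both $c_1$ and $C_1$ depend on the block. We take the form of $C_1$ from Lemma E.1 of LJLS, since their main text misplaces a parenthesis. They use one symbol for its values in the two phases, which we read as the maximum.

**Lemma 5.1 (Frozen forecast).** *Fix a time $u$ and an integer $g\ge0$. If $\|\widetilde Q-q_u^{\pi^k}\|\le\varepsilon$ for $k\in\{0,g\}$, then*
$$\|v^*_u-v^{\pi^g}_u\|\le(b_u+d_u)\rho^g+c_2\varepsilon .$$

**Lemma 5.2 (Transfer in time).** *For all times $t,u$ and every stationary policy $\pi$,*
$$V^*_t-V^\pi_t\le\|v^*_u-v^\pi_u\|+c_3+c_4B_r(u,t)+c_5B_p(u,t).$$

Summing these bounds over a block gives the regret bound.

**Theorem 5.3 (Dynamic regret).** *For every block $m$,*
$$
\begin{aligned}
\mathfrak R_m\le{}&\underbrace{\frac{c_1}{\eta\tau}+\Big(N_mc_1-\frac{c_1}{\eta\tau}\Big)(1-\eta\tau)^{G_m}}_{\text{policy optimization}}+\underbrace{(N_m+G_m)(c_2\varepsilon_m+c_3)}_{\text{forecasting}}\\
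&+\underbrace{\sum_{I\in\{\mathcal G_m,\mathcal N_m\}}\big(c_4\bar B_r(I)+c_5\bar B_p(I)\big)}_{\text{non-stationarity}} .
\end{aligned}\tag{6}
$$
*Hence $\mathfrak R(T)$ is at most the sum of the right sides over $m$.*

**Corollary 5.4 (The original constants).** *In (6), $c_2$ and $c_4$ may always be replaced by $C_2$ and $C_4$. Moreover:*

1. *$c_1$ may be replaced by $C_1$ if $(\gamma+2)\beta\ge1$, for instance if $\eta\tau\le(1-\gamma)/2$.*
2. *$c_3$ may be replaced by $C_3$ if $w\gamma^H\le\tau\log|\mathcal A|$, for instance if $H=\infty$.*
3. *$c_5$ may be replaced by $C_5$ if $w\le1+r_{\max}$, for instance if the rewards have one sign or lie in $[-1,1]$.*

After all five replacements, (6) is the inequality of LJLS Theorem 5.3, with the error (5).

The three conditions correspond to three slips in the original derivation. An exponent $g-1$ becomes $g$, an infinite-horizon theorem is applied to $H$-step values, and a factor $r_{\max}$ is lost in their Lemma E.4. Example B.3 shows that deleting any one condition makes the inequality false. Theorem 5.3 itself needs none of them. Lemma B.1 also recovers the original estimate with exponent $g-1$, for every learning rate.

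The original proof uses $t_m+G_m-1$ as the reference time of the update phase. Our lemmas allow that choice too, but it yields $\sum_{t\in\mathcal G_m}B_\diamond(t,t_m+G_m-1)$. It is the choice $t_m$ that yields the stated term $\bar B_\diamond(\mathcal G_m)$.

### 5.2 Theoretical insight

Fix a block of length $\Delta$, and write $N=\Delta-G$. Following LJLS, we use constants that do not depend on the split. Thus we suppose that, for every integer split, $C_i\ge c_i$, $\varepsilon\ge\varepsilon_m$, and
$$
\begin{aligned}
B_\diamond(t_m,t_m+j)&\le B^{\max}_1\alpha_1^j&&(0\le j<G),\\
B_\diamond(t_m+G,t_m+G+j)&\le B^{\max}_2\alpha_2^j&&(0\le j<N),
\end{aligned}\tag{7}
$$
where $\diamond\in\{r,p\}$, $\alpha_1,\alpha_2>1$ and $B_1^{\max},B_2^{\max}>0$. Here the $C_i$ can be any such upper bounds. Under the conditions of Corollary 5.4, they can be the original constants, with $C_1$ maximized over splits.

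For $1\le\kappa\le1/(\eta\tau)$ and real $G\in[0,\Delta]$, define the surrogate
$$
\begin{aligned}
F_\kappa(G)={}&\frac{C_1}{\eta\tau}+C_1(N-\kappa)\rho^G+\Delta(C_2\varepsilon+C_3)\\
&+(C_4+C_5)\Big(B_1^{\max}\frac{\alpha_1^G-1}{\alpha_1-1}+B_2^{\max}\frac{\alpha_2^N-1}{\alpha_2-1}\Big).
\end{aligned}
$$

**Theorem 5.5 (Surrogate optimal split).** *Every integer split satisfies $\mathfrak R_m\le F_\kappa(G)$. Every minimizer of $F_\kappa$ on $[0,\Delta]$ with $G,N>0$ satisfies*
$$
\begin{aligned}
&C_1\big((N-\kappa)\ln(1-\eta\tau)-1\big)(1-\eta\tau)^G\\
&\quad+(C_4+C_5)\Big(\frac{\ln\alpha_1}{\alpha_1-1}B_1^{\max}\alpha_1^G-\frac{\ln\alpha_2}{\alpha_2-1}B_2^{\max}\alpha_2^N\Big)=0.
\end{aligned}\tag{8}
$$
*Suppose also that $\kappa\ln(1/\rho)\le2$, as holds when $\eta\tau\le1/2$. Then the minimizer $G^*$ is unique, and $\lfloor G^*\rfloor$ or $\lceil G^*\rceil$ is a best integer split. Moreover, $G^*>0$ exactly when $F'_\kappa(0)<0$, and $N^*>0$ exactly when $F_\kappa'(\Delta)>0$.*

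For $\kappa=1$, equation (8) is exactly the equation of LJLS Theorem 5.8. The choice $\kappa=1/(\eta\tau)$ gives the tightest surrogate in the family.

The restriction to interior minimizers, implicit in LJLS, is needed. If $\kappa=1$, $\ln(1/\rho)<1$ and $C_1>0$, the first term of (8) is negative on all of $[0,\Delta]$. For small $B_1^{\max}$, the equation then has no solution there.

We now return to the printed error $\delta_m^f$.

**Proposition 5.6 (Error against the future optimum).** *Let $u=t_{m+1}$ and $K=\frac{2}{1-\gamma}\|Q^*_u-V^*_u-\tau\log\pi^0\|$. Then*
$$
\mathfrak R_m\le K\Big(\frac{1-\beta^{G_m}}{1-\beta}+N_m\beta^{G_m}\Big)+\Delta_m(c_2\delta^f_m+c_3)+\sum_{t=t_m}^{u-1}\big(c_4B_r(t,u)+c_5B_p(t,u)\big).
$$

Here variation is measured up to the forecast time, and the initial constant is different. The bandit of Section 1 shows that the original variation term cannot be kept. Example B.2 shows that the original policy optimization term cannot be kept either.

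Finally, Theorem 5.5 concerns a surrogate, and it does not show that pausing lowers the true regret. When the constants are valid for all splits, each episode can serve as its own reference time in Lemmas 5.1 and 5.2. The variation term then disappears. The resulting bound, like that of Proposition 5.6, is minimized at $N=0$.

## 6. Conclusion

With a frozen forecast, the NPG iterates are explicit, and the LJLS regret bound follows from the Gibbs principle, Jensen's inequality and a coupling. The equation for the update and hold durations is the first-order condition of an explicit upper bound. Whether pausing lowers the true regret is a separate question, which these upper bounds do not decide.

## A. Proofs

**Proof of Lemma 5.1.** Drop the index $u$, and write $v^g,q^g$ for the soft values of $\pi^g$. Put
$$\lambda=\beta^g,\quad W=\tau(\log\pi^*-\log\pi^0),\quad e=\|v^*-v^g\|,\quad x=\|q^*-\widetilde Q\|,\quad y=\max_{s,a}(\widetilde Q-q^g).$$
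Since $v^*$ does not depend on the action, (2) and (4) give $\pi^g\propto\exp(z/\tau)$ with $z=\lambda(q^*-W)+(1-\lambda)\widetilde Q$. By (1), and by (3) with $p=\pi^*$,
$$
\begin{aligned}
0\le v^*-v^g&\le\langle\pi^*,q^*-z\rangle+\langle\pi^g,z-q^g\rangle\\
&=\lambda\langle\pi^*-\pi^g,W\rangle+\big\langle(1-\lambda)\pi^*+\lambda\pi^g,\ q^*-\widetilde Q\big\rangle+\langle\pi^g,\widetilde Q-q^g\rangle .
\end{aligned}
$$
As $d=2\|W\|$, this shows
$$e\le\lambda d+x+y.\tag{9}$$

By hypothesis, $y\le\varepsilon$. Comparing $\widetilde Q$ with $q^0$ gives $x\le b+\varepsilon$. Comparing it with $q^g$ gives $x\le\gamma e+\varepsilon$, because $q^*-q^g=\gamma P(v^*-v^g)$. Average these two bounds with weights $\lambda$ and $1-\lambda$, and substitute in (9):
$$(1-\gamma+\gamma\lambda)\,e\le\lambda(b+d)+2\varepsilon .$$
It remains to check that $\lambda/(1-\gamma+\gamma\lambda)\le\rho^g$. This is immediate for $\beta=0$. For $\beta>0$, convexity of $\theta\mapsto\theta^{-g}$ gives
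$$\frac{1-\gamma+\gamma\lambda}{\lambda}=\gamma+(1-\gamma)\beta^{-g}\ge\big(\gamma+(1-\gamma)\beta\big)^{-g}=\rho^{-g}.\qquad\square$$

**Proof of Lemma 5.2.** Adding a constant to all rewards changes neither side, so assume that they lie in $[0,w]$.

Run any one policy in $\mathcal M_t$ and $\mathcal M_u$ from the same state. While the runs agree, use the same actions and couple the transitions maximally. The runs have separated by step $h$ with probability at most $hB_p(u,t)/2$. Their rewards differ by at most $B_r(u,t)$ before separation, and by at most $w$ afterwards. The two values therefore differ by at most
$$\sum_{h<H}\gamma^h\Big(B_r(u,t)+\frac{wh}{2}B_p(u,t)\Big)=\frac{c_4B_r(u,t)+c_5B_p(u,t)}2 .$$
The same bound holds for the maxima over policies. Hence
$$V^*_t-V^\pi_t\le V^*_u-V^\pi_u+c_4B_r(u,t)+c_5B_p(u,t).\tag{10}$$

Rewards and entropies are nonnegative, and the infinite-horizon optimum is attained by a stationary policy, so $V^*_u\le v^*_u$. The entropy terms contribute at most $\tau\log|\mathcal A|/(1-\gamma)$ to $v_u^\pi$, and the rewards from step $H$ onward contribute at most $w\gamma^H/(1-\gamma)$. Thus $V^\pi_u\ge v^\pi_u-c_3$. Substitute both bounds in (10). $\square$

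**Proof of Theorem 5.3.** For $t\in\mathcal G_m$, take $(u,g)=(t_m,\,t-t_m)$. For $t\in\mathcal N_m$, take $(u,g)=(t_m+G_m,\,G_m)$. In both cases $\pi_t=\pi^g$, and the two lemmas give
$$V^*_t-V^{\pi_t}_t\le c_1\rho^g+c_2\varepsilon_m+c_3+c_4B_r(u,t)+c_5B_p(u,t).$$
Sum over $t$. The powers of $\rho$ add up to $(1-\rho^{G_m})/(\eta\tau)+N_m\rho^{G_m}$, and the local budgets add up to the cumulative budgets. $\square$

**Proof of Corollary 5.4.** Each $c_i$ has a nonnegative coefficient in (6), so it suffices to check $c_i\le C_i$. For $i\le4$, this can be read from the table. For $i=5$, note that $(1-\gamma)S_H\le\sum_{h<H}\gamma^h$, so $C_5\ge(1+r_{\max})S_H$. $\square$

**Proof of Theorem 5.5.** In (6), replace $c_i$ by $C_i$ and $\varepsilon_m$ by $\varepsilon$. Then use $N-1/(\eta\tau)\le N-\kappa$ and sum the geometric bounds (7). This gives $\mathfrak R_m\le F_\kappa(G)$. The left side of (8) is $F'_\kappa(G)$, which vanishes at an interior minimizer.

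Let $\ell=\ln(1/\rho)$. The second derivative of $(N-\kappa)\rho^G$ with respect to $G$ is $\ell\,(2+(N-\kappa)\ell)\rho^G$, which is nonnegative when $\kappa\ell\le2$. The other nonconstant terms of $F_\kappa$ are strictly convex. Thus $F_\kappa$ is strictly convex, which gives the remaining claims. Finally, $\ell\le\eta\tau/\rho$, so $\kappa\ell\le1/\rho\le2$ when $\eta\tau\le1/2$. $\square$

**Proof of Proposition 5.6.** We use the greedy-policy argument of Singh and Yee (1994), in the rolling horizon form of Hernández-Lerma and Lasserre (1990). Shift the rewards into $[0,w]$, and shift $\widetilde Q$ by the same constant as $Q_u^*$. This changes neither the iterates nor the claim.

By (4), $\pi^g\propto\exp(z/\tau)$ with $z=\beta^g(\tau\log\pi^0+V^*_u)+(1-\beta^g)\widetilde Q$, and
$$2\|z-Q^*_u\|\le(1-\gamma)K\beta^g+2\delta^f_m .$$
By (3), $\max_az\le\langle\pi^g,z\rangle+\tau\log|\mathcal A|$. Therefore
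$$V^*_u=\max_aQ^*_u\le\langle\pi^g,Q^*_u\rangle+\xi,\qquad \xi=(1-\gamma)K\beta^g+2\delta^f_m+\tau\log|\mathcal A| .$$
With nonnegative rewards, optimal values do not decrease with the horizon, so $Q^*_u\le R_u+\gamma P_uV^*_u$. Iterating these two inequalities bounds $V^*_u$ by $\xi/(1-\gamma)$ plus the infinite-horizon value of $\pi^g$. That value is at most $V^{\pi^g}_u+w\gamma^H/(1-\gamma)$. Hence
$$V^*_u-V^{\pi^g}_u\le K\beta^g+c_2\delta^f_m+c_3 .$$
Apply (10) and sum over the block. $\square$

## B. Supplementary lemma and examples

LJLS import from Cen et al. the bound $(\gamma+2)(b_u+\beta d_u)\rho^{g-1}+C_2\varepsilon$ on the soft suboptimality of $\pi^g$. That bound holds for every $\beta\in[0,1)$ and uses the accuracy of the critic only before iterate $g$. Our argument recovers it as well.

**Lemma B.1 (Accuracy at earlier iterates only).** *Let $g\ge1$. If $\|\widetilde Q-q^{\pi^k}_u\|\le\varepsilon$ for $k\in\{0,g-1\}$, then*
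$$\|v^*_u-v^{\pi^g}_u\|\le2(b_u+\beta d_u)\rho^{g-1}+\frac{4\varepsilon}{1-\gamma}.$$

**Proof.** Keep the notation of (9), which was derived without any accuracy assumption. Put $L=b+\beta d$ and $\varepsilon'=\frac{1+\gamma}{1-\gamma}\varepsilon$.

We first show $x\le L\rho^{g-1}+\varepsilon'$. For $g=1$, this follows from $x\le b+\varepsilon$. For $g\ge2$, repeat the proof of Lemma 5.1 at iterate $g-1$, writing $\beta^{g-1}d=\beta^{g-2}(\beta d)$ and averaging with weight $\beta^{g-2}$. This gives $\|v^*-v^{g-1}\|\le L\rho^{g-2}+c_2\varepsilon$. Now use $x\le\gamma\|v^*-v^{g-1}\|+\varepsilon$ and $\gamma\le\rho$.

Next, let $J(p)=\langle p,\widetilde Q\rangle+\tau\mathcal H(p)$. By (3), $\pi^g$ maximizes $(1-\beta)J(p)-\beta\tau\,\mathrm{KL}(p\,\|\,\pi^{g-1})$, so $J(\pi^g)\ge J(\pi^{g-1})$. By (1), $v^{g-1}-v^g\le\varepsilon+y$, and then $y\le\varepsilon+\gamma(\varepsilon+y)$. Thus $y\le\varepsilon'$.

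Substitute both bounds and $\beta^gd\le L\rho^{g-1}$ in (9). $\square$

Each example below has one block and starts every episode in a state $s$. A *sink* is an absorbing state in which all actions pay the same reward. Policies are uniform at sinks.

**Example B.2 (The printed error fails even in a stationary environment).** Let $H=\infty$, $\gamma=0.99$, $\beta=1/2$ and $G=N=1$. The three actions at $s$ pay $(-1,-\frac12,0)$. The second stays at $s$, and the others lead to a sink paying $0$. Then $Q^*(s,\cdot)=(-1,-\frac12,0)$. Take $\widetilde Q=Q^*$, so that $\delta^f=0$, and take $\pi^0(\cdot|s)\propto\exp\big((0,-\frac14,-1)/\tau\big)$.

As $\tau\to0$, we have $b\to\gamma$ and $d\to2$, so $C_1\to(\gamma+2)(\gamma+1)<6$. The printed bound $C_1(1+\rho)+2C_3$ is eventually below $12$. However, $\pi^1(\cdot|s)\propto\exp\big((-\frac12,-\frac38,-\frac12)/\tau\big)$ concentrates on the second action. Its regret tends to $\frac1{2(1-\gamma)}=50$.

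**Example B.3 (The conditions of Corollary 5.4).** In each case, $\varepsilon_m=0$ and only the condition with the same number fails. For small $\tau$, inequality (6) with the constants $C_i$ is false.

1. Let $H=\infty$, $\beta=0$ and $T=G=1$. The two actions at $s$ pay $1$ and $0$, and both lead to a sink paying $0$. Take $\pi^0$ uniform and $\widetilde Q=q^*$. All iterates have soft $Q$ function $q^*$, so $b=0$ and $C_1=0$. The bound is $C_3$, while the regret is $1/2$.

2. Modify case 1 so that the second action leads to a sink paying $1$. Take $H=1$, $\gamma=3/4$, $\beta=1/2$, and $G=T$ large. Now $\widetilde Q=q^*$ prefers the second action, so the regret is at least $T/2$. The bound is at most $C_1/(\eta\tau)+TC_3$.

3. Let $H=\infty$, $\gamma=0.9$, $\beta=1/2$ and $T=G=2$. The two actions at $s$ pay $-90$ and $89$, and each stays at $s$ with probability $0.99$. Otherwise, at times $0$ and $2$, the first leads to a sink paying $1000$ and the second to a sink paying $-1000$. At time $1$ these destinations are exchanged. Take $\pi^0=\pi^*_0$ and $\widetilde Q=q^*_0$, so that the policy never moves and $C_1=0$. Since $Q^*_0(s,\cdot)=(0,-1)$, the policy concentrates on the first action as $\tau\to0$. Its regret at time $1$ tends to $359/0.109>3200$, while the bound tends to $0.02\,C_5<2002$.
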